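# The Exact Worst-Case Gain of Sequential Single-Linkage Clustering of Data Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much sequential sampling can help in the nonparametric clustering of $M$ i.i.d. data sequences into $K$ clusters. The SLINK-SEQ algorithm of Singh, Rajagopalan and Bhashyam runs single linkage (SLINK) until the estimated minimum inter-cluster distance $\Gamma_n$ reaches $C/\sqrt n$. It is exponentially consistent when $\rho=d_I/d_H<1$, where $d_I$ is the widest gap inside a cluster and $d_H$ is the minimum inter-cluster distance. We show that its worst-case error exponent, normalized by $(d_H-d_I)^2$, is exactly $3/(1+\rho+\rho^2)$ times that of the best fixed sample size algorithm. Our main result is a converse: for $0<\rho<1$, no stopping rule that observes only $\Gamma_1,\Gamma_2,\ldots$ does better, even if it is randomized, uses the whole history and knows $\rho$. This holds for all $2\le K<M$, for the Kolmogorov–Smirnov distance, and for the maximum mean discrepancy with any bounded kernel. We also find the exact gain of every threshold $C/n^\alpha$, which shows that $\alpha=1/2$ is the unique optimum. Finally, a rule that observes one more merge height has gain at least 4 for every $\rho$.

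## I. Introduction

Suppose that $M$ sequences of i.i.d. samples are drawn from unknown distributions and must be grouped by the distances between these distributions. The usual distances are the maximum mean discrepancy (MMD) and the Kolmogorov–Smirnov distance (KSD). A fixed sample size (FSS) algorithm sees $n$ samples of each sequence. A sequential algorithm chooses its sample size $N$ from the data, and is judged by the decay of its error probability $P_e$ with $\mathbb E[N]$.

Exponential consistency in the FSS setting was established for $k$-medoids in [2] and for linkage algorithms in [3]. Sequential $k$-medoids with a threshold $C/\sqrt n$ was introduced in [4]. These papers require every cluster diameter to be below $d_H$. The work closest to ours is [1], which weakened this requirement to $d_I<d_H$ for SLINK and proposed SLINK-SEQ. Its simulations suggest that SLINK-SEQ beats FSS SLINK and that $\alpha=1/2$ is the best choice in the threshold $C/n^\alpha$. Its authors note that their exponent is loose, and ask for bounds in the opposite direction.

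Later work proves exponential consistency of sequential spectral clustering with a similar threshold [5], and gives achievability results for MMD-based outlier detection and classification [6], [7]. In bandit clustering, asymptotically optimal algorithms are known for parametric arms under a prescribed confidence level [8], [9], and upper bounds are known for nonparametric arms [10]. To our knowledge, neither the sharp exponent of SLINK-SEQ nor a converse for its stopping statistic has been obtained.

We measure an algorithm by its *gain* $g(\rho)$, a worst-case exponent scaled so that the best FSS algorithm has gain 1. Our contributions are as follows.

- SLINK-SEQ has gain at least $3/(1+\rho+\rho^2)$ (Theorem 1). This improves the exponent of [1] by a factor of at least 8 on every instance.
- For $0<\rho<1$, no stopping rule based on the minimum inter-cluster distance has a larger gain (Theorem 2). In particular, the worst-case benefit of all such rules vanishes as $\rho\to1$.
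- We determine the gain of every threshold $C/n^\alpha$ (Theorem 3). It is zero for $\alpha<1/2$ and strictly decreasing for $\alpha\ge1/2$.
- Stopping on the difference of two consecutive merge heights has gain at least 4. This is optimal among all algorithms if $K\ge3$ or $M=3$ (Theorem 4).
- On some instances, SLINK-SEQ is worse than FSS SLINK by an arbitrarily large factor (Theorem 5).

We use McDiarmid's inequality as in [11], and the classical change of measure of sequential analysis [12], [13]. The new ingredient in the converse is a cycle of instances at geometrically decreasing scales. Seen through $\Gamma_n$, a clustering error at one instance looks like a typical run at the next.

Section II fixes the model. Sections III and IV prove achievability and the converse. Section V treats other stopping rules, Section VI gives numerical values, and Section VII concludes.

## II. System Model and Preliminaries

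### A. Clustering problem setup

Fix known integers $2\le K<M$. The $M$ sequences are mutually independent, and sequence $i$ is i.i.d. with distribution $p_i$. For a partition $\{P_1,\ldots,P_K\}$ of the indices, let $d_H$ be the smallest distance $d(p_i,p_j)$ between different blocks, and let

$$d_I=\max_k\ \max_{\emptyset\ne B\subsetneq P_k}\ \min_{i\in B,\ j\in P_k\setminus B}d(p_i,p_j).$$

We call $\mathbf p=(p_1,\ldots,p_M)$ an *instance* if some $K$-partition has $d_I<d_H$. This partition is unique, since SLINK recovers it from the true distances [1, Sec. III-B]. Its blocks are the true clusters. Throughout,

$$\rho=d_I/d_H,\qquad \Delta=d_H-d_I,\qquad S(w)=1+w+w^2 .$$

### B. Distances between data sequences

The distance $d$ is either the KSD on $\mathbb R$, or the MMD of a bounded measurable kernel with a separable reproducing kernel Hilbert space. In both cases $d(p,q)=\|p-q\|$ for a seminorm. The estimate $\hat d(i,j,n)$ is the distance between the empirical distributions of the first $n$ samples. For MMD, this is the biased estimate of [11].

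Let $R$ be the supremum of the distance between two point masses, and assume $R>0$. For KSD, $R=1$. For a kernel with values in $[0,\mathbb G]$, we have $R^2\le2\mathbb G$, with equality for the Gaussian kernel.

### C. SLINK and SLINK-SEQ

SLINK starts from singletons and merges the two closest clusters until $K$ remain. Ties are broken arbitrarily. At time $n$, let

- $E_n$ be the event that its output is wrong;
- $\Gamma_n$ be the smallest estimated distance between two output clusters;
- $\Lambda_n$ be the distance at which the last merger took place.

Merge heights are nondecreasing, so $0\le\Lambda_n\le\Gamma_n\le R$. SLINK-SEQ stops at the first $n$ with $\Gamma_n\ge C/\sqrt n$ and returns the SLINK output.

Single linkage maximizes the minimum inter-cluster distance among all partitions with a given number of blocks [14, Sec. 4.7]. Thus $\Gamma_n$ and $\Lambda_n$ are these maxima for $K$ and $K+1$ blocks. They are invariant under relabeling the sequences and are 1-Lipschitz in the distance matrix under the maximum norm. At the true distances they equal $d_H$ and $d_I$. Lemma 5(a) in the Appendix therefore gives

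$$\sum_n\mathbb P\big[\,|\Gamma_n-d_H|+|\Lambda_n-d_I|>\epsilon\,\big]<\infty\quad\text{for all }\epsilon>0. \tag{1}$$

### D. Error exponent and gain

An *algorithm* is a family, indexed by $C$, of stopping times $N$ and decisions based on the samples up to time $N$. It may use an independent random seed. It is *consistent* if, on every instance, $\mathbb E[N]$ is finite, $\mathbb E[N]\to\infty$ and $P_e\to0$ as $C\to\infty$. Its exponent and gain are

$$b(\mathbf p)=\liminf_{C\to\infty}\frac{-\ln P_e}{\mathbb E[N]},\qquad g(\rho)=\inf_{\mathbf p:\ d_I=\rho d_H}\frac{b(\mathbf p)}{\Delta^2/(3R^2)} .$$

For fixed $\rho$, the guarantees of [1] have the form $b\ge\text{const}\cdot\Delta^2$. The gain records the best constant possible in such a guarantee.

An algorithm is *$\Gamma$-based* if $N$ is a measurable function of $(\Gamma_n)_{n\ge1}$ and the seed. Its final decision may use all the observed data. FSS algorithms and SLINK with any sequence of thresholds on $\Gamma_n$ are $\Gamma$-based.

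## III. Achievable Exponents of SLINK and SLINK-SEQ

The analysis in [1] controls intra-cluster and inter-cluster distances separately. We control a weighted difference of the two. Put $\Psi(x)=M^4\exp(-(x-4)_+^2)$.

**Lemma 1.** *For every instance, $n\ge1$, $w\in[0,1]$ and $\tau\ge0$,*

$$\mathbb P[E_n,\ \Gamma_n-w\Lambda_n\ge\tau]\le\Psi\!\left(\frac{\sqrt n\,(\tau+wd_H-d_I)}{R\sqrt{S(w)}}\right). \tag{2}$$

*Proof.* On $E_n$, the output and the truth are different partitions with $K$ blocks, so neither refines the other.

The output therefore splits a true cluster. By the definition of $d_I$, some pair $e$ across this split has true distance $d(e)\le d_I$. Its estimated distance satisfies $\hat d(e)\ge\Gamma_n$.

Also, some output cluster meets two true clusters. Hence some merger used a pair $f$ from different true clusters. This pair has $d(f)\ge d_H$ and $\hat d(f)\le\Lambda_n$.

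On the event in (2), the distinct pairs $e$ and $f$ satisfy

$$\hat d(e)-w\hat d(f)-\big(d(e)-wd(f)\big)\ge\tau+wd_H-d_I .$$

Apply Lemma 5(b) and a union bound over at most $M^4$ choices of $(e,f)$. ∎

The choice $w=1$, $\tau=0$ gives

$$\mathbb P[E_n]\le\Psi\big(\Delta\sqrt{n/3}\,/R\big). \tag{3}$$

The next lemma turns bounds at single times into exponents.

**Lemma 2.** *Let $(Y_n,y)$ be $(\Gamma_n,d_H)$ or $(\Gamma_n-\Lambda_n,\Delta)$, and let $\alpha>0$. Stop at $N=\min\{n:Y_n\ge Cn^{-\alpha}\}$ and return the SLINK output. Put $n_*=(C/y)^{1/\alpha}$. This algorithm is consistent, and $\mathbb E[N]/n_*\to1$. If, for some $\beta>0$,*

$$\mathbb P[N=n,E_n]\le\Psi\big(\sqrt{\beta n_*}\big)\quad\text{for all }n\text{ and }C,$$

*then $b(\mathbf p)\ge\beta$.*

*Proof.* Since $Y_n\le R$, we have $N\ge(C/R)^{1/\alpha}$. Summing (3) over this range shows that $P_e\to0$.

By (1), $Y_n\to y$ almost surely. The inequalities $Y_N\ge CN^{-\alpha}$ and $Y_{N-1}<C(N-1)^{-\alpha}$ then give $N/n_*\to1$ almost surely. By Fatou's lemma, $\liminf\mathbb E[N]/n_*\ge1$.

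For $0<\epsilon<y$ and $n\ge(C/(y-\epsilon))^{1/\alpha}$, we have $\mathbb P[N>n]\le\mathbb P[Y_n<y-\epsilon]$. By (1), $\mathbb E[N]\le(C/(y-\epsilon))^{1/\alpha}+O(1)$. Hence $\mathbb E[N]/n_*\to1$.

Finally,

$$P_e\le n_*^2\,\Psi\big(\sqrt{\beta n_*}\big)+\sum_{n>n_*^2}\mathbb P[E_n].$$

The first term is $e^{-(\beta+o(1))n_*}$. The second is $e^{-\Omega(n_*^2)}$ by (3). ∎

**Theorem 1.** *On every instance, FSS SLINK has exponent at least $\Delta^2/(3R^2)$, and SLINK-SEQ has exponent*

$$b(\mathbf p)\ge\frac{\Delta^2}{R^2(1+\rho+\rho^2)} .$$

*Proof.* The first claim follows from (3). If SLINK-SEQ stops at time $n$, then

$$\Gamma_n-\rho\Lambda_n\ge(1-\rho)\Gamma_n\ge(1-\rho)C/\sqrt n .$$

Use (2) with $w=\rho$. The term $wd_H-d_I$ vanishes, so the bound does not depend on $n$:

$$\mathbb P[N=n,E_n]\le\Psi\!\left(\frac{(1-\rho)C}{R\sqrt{S(\rho)}}\right).$$

Since $C=d_H\sqrt{n_*}$, Lemma 2 applies with $\beta=\Delta^2/(R^2S(\rho))$. ∎

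**Remark 1.** For MMD, the sequential exponent in [1, Thm. 5] is at most $\Delta^2/(16\mathbb G(1+\sqrt\rho)^2)$. Theorem 1 exceeds this by a factor of at least $8(1+\sqrt\rho)^2/S(\rho)\ge8$.

## IV. Converse for Rules Based on the Inter-Cluster Distance

**Theorem 2.** *Let $2\le K<M$ and $0<\rho<1$. Every consistent $\Gamma$-based algorithm satisfies*

$$g(\rho)\le\frac{3}{1+\rho+\rho^2}.$$

*The algorithm may depend on $\rho$. SLINK-SEQ attains equality for all $\rho$ simultaneously.*

We construct the hard instances, prove two lemmas about them, and then join the instances into a cycle.

### A. Hard instances

Choose two sample points whose point masses are at distance $\ell>0$, and call them 0 and 1. We can take $\ell$ arbitrarily close to $R$. A vector $\theta\in(0,1)^M$ specifies Bernoulli sequences on these points, with pairwise distances $\ell|\theta_i-\theta_j|$.

Let $D(\phi\|\theta)$ be the Kullback–Leibler divergence for one sample from each sequence. If the coordinates in which $\phi$ and $\theta$ differ tend to $1/2$, Taylor's formula gives

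$$D(\phi\|\theta)=(2+o(1))\|\phi-\theta\|_2^2. \tag{4}$$

Define the set of *local* sequences to be $L=\{1,\ldots,M\}$ if $K=2$, and $L=\{1,2,3\}$ if $K\ge3$. In the latter case, give the other $M-3$ sequences fixed parameters in

$$\Big\{\tfrac12+\tfrac{k}{2K}:1\le k\le K-2\Big\},$$

using each value at least once. They form $K-2$ distant clusters. For $v\in\mathbb R^L$, let $[v]$ be the parameter vector with local coordinates $\frac12+v_i$ and these fixed remaining coordinates.

Fix $\rho\in[0,1)$ and a number $r$ in the interval

$$\mathcal I=\Big[\frac{1+\rho}2,\ \frac{2+\rho}3\Big]\subset(0,1).$$

Put $z=-(1-\rho)/(3(1+r))$, and define two vectors in $\mathbb R^L$:

$$u=(z-\rho,\ z,\ z+1,\ z+1+\rho,\ldots,z+1+\rho),$$

$$\delta=\Big(\frac{1+2\rho}3-r,\ \frac{1-\rho}3,\ r-\frac{2+\rho}3,\ 0,\ldots,0\Big).$$

Entries after the third occur only when $K=2$ and $M\ge4$. For small $s\ne0$ of either sign, we use three instances.

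1. **The instance $\theta(s)=[su]$.** Its local clusters are $\{1,2\}$ and $L\setminus\{1,2\}$. It has $d_H=\ell|s|$ and $d_I=\rho\ell|s|$. If $\rho>0$, its unique closest inter-cluster pair is $\{2,3\}$.

2. **The instance $\tilde\theta(s)$.** This is $\theta(s)$ with coordinates 1 and 3 exchanged.

3. **The instance $\phi(s)=[s(u+\delta-|s|e_3)]$,** where $e_3$ is the third unit vector. Direct substitution gives
$$\phi_2-\phi_1=rs,\qquad\phi_3-\phi_2=(r-|s|)s .$$
For local $i\ge4$, the ratio $(\phi_i-\phi_3)/s=\rho-\delta_3+|s|$ is positive and at most $\rho+(1-\rho)/6+|s|$. For small $s$, this is less than $r$. Thus the local clusters are $\{1\}$ and $L\setminus\{1\}$, and $d_H=\ell r|s|$.

By (4),

$$D(\phi(s)\|\theta(s))=(c(r)+o(1))s^2\quad\text{as }s\to0, \tag{5}$$

where

$$c(r)=2\|\delta\|_2^2=\frac{(1-\rho)^2}{3}+(2r-1-\rho)^2 .$$

There is also a constant $A=A(\rho,M)$ such that, for small $s$,

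$$D(\tilde\theta(s)\|\theta(s'))\le As^2\quad\text{whenever }0<|s'|\le|s|. \tag{6}$$

Completing the square gives

$$c(r)=\frac{(1-\rho)^2r^2}{S(\rho)}+\frac{3(1+\rho)^2}{S(\rho)}(r-r_*)^2,\qquad r_*=\frac{2S(\rho)}{3(1+\rho)}. \tag{7}$$

We have $r_*\in\mathcal I$, because $3(1+\rho)^2\le4S(\rho)$ and $2S(\rho)\le(1+\rho)(2+\rho)$.

### B. What the inter-cluster distance cannot distinguish

Let $\mu_\theta$ denote the law of the entire sequence $(\Gamma_n)_{n\ge1}$ under $\theta$. Different instances give mutually singular laws to the infinite data record. This need not be true of their laws for $(\Gamma_n)$.

**Lemma 3.** *Let $0<\rho<1$. For all sufficiently small $s\ne0$, the law $\mu_{\theta(-rs)}$ is absolutely continuous with respect to $\mu_{\phi(s)}$.*

*Proof.* Write $\phi=\phi(s)$ and $\psi=\tilde\theta(-rs)$. Relabeling does not change $\Gamma_n$, so $\mu_\psi=\mu_{\theta(-rs)}$. The choice of $z$ ensures that

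$$\psi_1=\phi_1=\tfrac12-rs(z+1),\qquad\psi_2=\phi_2=\tfrac12-rsz .$$

View the data as an array with one row per sequence and one column per time, and let $X$ have law $\psi$. The unique closest inter-cluster pair of $\psi$ is $\{1,2\}$. Hence, almost surely,

$$\Gamma_n(X)=\hat d_X(1,2,n)\quad\text{for all large }n. \tag{8}$$

For each $m$, we construct an array $Y$, coupled to $X$, with two properties.

- **(i)** After a deterministic time, its columns are i.i.d. with law $\phi$ and independent of the earlier columns.
- **(ii)** The probability that $\Gamma_n(Y)=\Gamma_n(X)$ for *all* $n\ge1$ tends to 1 as $m\to\infty$.

Every finite binary array has positive probability under $\phi$. By (i), the law of $Y$ is therefore absolutely continuous with respect to $\mathbb P_\phi$. If $\mu_\phi(B)=0$, then $\mathbb P[(\Gamma_n(Y))_n\in B]=0$ for every $m$, and (ii) gives $\mu_\psi(B)=0$. It remains to construct $Y$.

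*Case 1: $K\ge3$ or $M=3$.* Let $Y$ agree with $X$ up to time $m$. Afterwards, copy rows 1 and 2 from $X$ and draw the other rows independently according to $\phi$. Property (i) holds.

The vectors $\psi$ and $\phi$ differ only in coordinate 3, with

$$(\psi_3-\psi_2)/s=r\rho,\qquad(\phi_3-\phi_2)/s=r-|s| .$$

Both numbers lie in $(0,r)$. So every point of the segment from $\psi$ to $\phi$ is an instance with the same clusters and with unique closest inter-cluster pair $\{1,2\}$. By compactness, there is an $\eta>0$ with the following property. If the estimated distances are within $\eta$ of the distances at some point of the segment, then $\Gamma_n=\hat d(1,2,n)$.

For $n\ge m$, compare the empirical distribution of row $i$ of $Y$ with the distribution of parameter $\frac mn\psi_i+(1-\frac mn)\phi_i$. Their distance is at most

$$a_m+\sup_{t\ge1}\frac{t}{m+t}\,a'_t .$$

Here $a_m$ is the estimation error of the first $m$ samples, and $a'_t$ is that of the next $t$ samples. Both sequences are bounded and tend to zero almost surely, and the law of $(a'_t)$ does not depend on $m$. The bound therefore tends to zero in probability.

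Thus, with probability tending to 1,

$$\Gamma_n(Y)=\hat d_Y(1,2,n)=\hat d_X(1,2,n)\quad\text{for all }n\ge m.$$

Together with (8) and the agreement up to time $m$, this proves (ii).

*Case 2: $K=2$ and $M\ge4$.* The cluster sizes of $\psi$ and $\phi$ now differ, so we also rebuild the first $m$ columns. Exchanging the symbols 0 and 1 reverses the sign of $s$ and preserves $\Gamma_n$. We may therefore assume $s>0$.

Let $Z_n=n\Gamma_n(X)/\ell$ and $Z_0=0$. This is the largest gap between consecutive order statistics of the row sums of $X$ at time $n$. Each order statistic increases by 0 or 1 in a step, so $Z_n-Z_{n-1}\in\{1,0,-1\}$. Construct $Y$ in three stages.

- For $n\le m$, take column $n$ to be $(0,1,\ldots,1)$, $(0,\ldots,0)$ or $(1,0,\ldots,0)$, according as this increment is $1$, $0$ or $-1$.
- For $m<n\le2m$, copy rows 1 and 2 from $X$. For $i\ge3$, put $Y_{i,n}=\max(Y_{2,n},B_{i,n})$, where the $B_{i,n}$ are independent Bernoulli variables with mean $(\phi_i-\phi_2)/(1-\phi_2)$.
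- For $n>2m$, copy rows 1 and 2 from $X$ and draw the other rows independently according to $\phi$.

Property (i) holds. Let $\Sigma_i(n)$ be the row sums of $Y$. For $n\le m$,

$$\Sigma_2(n)=\cdots=\Sigma_M(n)=\Sigma_1(n)+Z_n,$$

so $\Gamma_n(Y)=\Gamma_n(X)$. By (8) and $\psi_2>\psi_1$, the identity $\Sigma_2(n)-\Sigma_1(n)=Z_n$ persists for all $n>m$ with probability tending to 1.

After time $m$, each row $i$, taken alone, is i.i.d. with mean $\phi_i$. For any $\eta>0$, the strong law shows that the following hold with probability tending to 1, simultaneously for all $n>m$ and $i,j\ge2$:

$$|Z_n-nrs|\le\eta n,\qquad|\Sigma_i(n)-\Sigma_j(n)-(n-m)(\phi_i-\phi_j)|\le\eta n .$$

For small $\eta$, these estimates have two consequences.

First, $\Sigma_i(n)\ge\Sigma_2(n)$ for all $i\ge3$. This holds by construction for $n\le2m$. For $n>2m$, it follows from $\phi_i>\phi_2$ and $n-m>n/2$.

Second, $|\Sigma_i(n)-\Sigma_3(n)|<Z_n$ for all $i\ge2$, because $|\phi_i-\phi_3|<rs$.

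The largest gap in $Y$ is therefore the one between rows 1 and 2, and it equals $Z_n$. This proves (ii). ∎

### C. Change of measure

**Lemma 4.** *Consider a consistent algorithm and instances $\theta,\phi,\theta'\in(0,1)^M$, where $\theta$ and $\phi$ have different true clusters. Suppose that either $\theta'=\phi$, or the algorithm is $\Gamma$-based and $\mu_{\theta'}\ll\mu_\phi$. Then*

$$\limsup_{C\to\infty}\frac{-\ln P_e(\theta)}{\mathbb E_{\theta'}[N]}\le D(\phi\|\theta).$$

*Proof.* Fix $\eta>0$ and put $t=\lceil(1+\eta)\mathbb E_{\theta'}[N]\rceil$. By Markov's inequality, $\mathbb P_{\theta'}[N\le t]\ge\eta/(1+\eta)$.

It follows that $\mathbb P_\phi[N\le t]\ge\zeta$ for some $\zeta>0$ independent of $C$. This is immediate if $\theta'=\phi$. Otherwise, use the $\epsilon$–$\delta$ form of absolute continuity for the joint laws of $(\Gamma_n)$ and the seed. These laws do not depend on $C$.

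Let $F$ be the event that all of the following occur:

- $N\le t$;
- the output is the true partition of $\phi$;
- the log-likelihood ratio of $\phi$ to $\theta$ on the first $t$ columns is at most $t(D(\phi\|\theta)+\eta)$.

By consistency and the law of large numbers, $\mathbb P_\phi[F]\ge\zeta-o(1)$. The event $F$ depends only on the seed and the first $t$ columns, and it is an error under $\theta$. Hence

$$P_e(\theta)\ge(\zeta-o(1))\,e^{-t(D(\phi\|\theta)+\eta)} .$$

Let $C\to\infty$ and then $\eta\to0$. ∎

**Corollary 1.** *For every $\rho\in[0,1)$, the largest gain of a consistent FSS algorithm is 1, and SLINK attains it.*

*Proof.* Take $r=(1+\rho)/2$ and $\theta'=\phi=\phi(s)$. The sample size does not depend on the instance, so Lemma 4 and (5) give

$$b(\theta(s))\le\big((1-\rho)^2/3+o(1)\big)s^2 .$$

Here $\Delta=(1-\rho)\ell|s|$. Let $s\to0$ and $\ell\to R$. Theorem 1 gives attainment. ∎

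### D. Proof of Theorem 2

Take $r=r_*$. Fix an integer $k\ge1$ and a small $s>0$, and put $s_j=(-r)^js$ for $0\le j\le k$. Each $\theta(s_j)$ has $d_I/d_H=\rho$. Write

$$H_j=-\ln P_e(\theta(s_j)),\qquad n_j=\mathbb E_{\theta(s_j)}[N].$$

For $j<k$, apply Lemma 4 to the triple $\theta(s_j),\phi(s_j),\theta(s_{j+1})$. Lemma 3 supplies its hypothesis. By (5) and (7),

$$\limsup_{C\to\infty}\frac{H_j}{n_{j+1}}\le(1+o(1))\,\frac{(1-\rho)^2}{S(\rho)}\,s_{j+1}^2, \tag{9}$$

where $o(1)$ refers to $s\to0$ with $k$ fixed.

To close the cycle, apply Lemma 4 to $\theta(s_k),\tilde\theta(s_0),\theta(s_0)$. The first two instances have different clusters. The last two give the same law to $(\Gamma_n)$. By (6),

$$\limsup_{C\to\infty}\frac{H_k}{n_0}\le As_0^2. \tag{10}$$

Every $n_j$ occurs exactly once as a denominator in (9) and (10). The product of these $k+1$ ratios is therefore $\prod_jH_j/n_j$.

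There is nothing to prove if $g(\rho)=0$. Otherwise, take a finite $g$ with $0<g\le g(\rho)$. By the definition of the gain,

$$\liminf_{C\to\infty}\frac{H_j}{n_j}\ge\frac{g(1-\rho)^2\ell^2s_j^2}{3R^2}.$$

Multiply these inequalities and compare with (9) and (10). The factor $\prod_js_j^2$ cancels. Letting $s\to0$ leaves

$$\Big(\frac{g\ell^2}{3R^2}\Big)^{k+1}\le\frac{A}{(1-\rho)^2}\,S(\rho)^{-k}.$$

The constant $A$ does not depend on $k$. Take $(k+1)$-th roots, and let $k\to\infty$ and then $\ell\to R$. This gives $g\le3/S(\rho)$. Theorem 1 shows that SLINK-SEQ attains the bound. ∎

**Remark 2.** No argument confined to one value of $d_H$ could prove Theorem 2. Suppose $d_H$ is known. Stop at the first $n\ge C$ with $\Gamma_n\ge d_H-\epsilon$, and at time $\lceil C^2\rceil$ at the latest. This rule is consistent, and $\mathbb E[N]\sim C$ by (1). For $\epsilon<\Delta$, (2) with $w=0$ and (3) give an exponent of at least $(\Delta-\epsilon)^2/R^2$. As $\epsilon\to0$, this corresponds to gain 3.

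**Remark 3.** Point masses are needed only in Case 2 of Lemma 3. If $K\ge3$ or $M=3$, they can be replaced by two mutually singular distributions at distance $\ell$. The resulting mixtures are mutually absolutely continuous, and their distances and divergences are unchanged. For KSD, or a continuous kernel on Euclidean space, we can use narrow densities and still have $\ell\to R$. In these cases Theorem 2 holds even when all distributions are required to have densities.

## V. Comparison with Other Stopping Rules

### A. Power thresholds

The simulations in [1] compare $\alpha=1/3$, $1/2$ and $1$. We now evaluate every $\alpha$.

**Theorem 3.** *Let $0\le\rho<1$. SLINK stopped at the first $n$ with $\Gamma_n\ge C/n^\alpha$ has gain*

$$g_\alpha(\rho)=\begin{cases}0,&0<\alpha<1/2,\\[4pt] \dfrac{3}{(1-\rho)^2}\displaystyle\min_{r\in\mathcal I}c(r)\,r^{-1/\alpha},&\alpha\ge1/2.\end{cases}$$

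*This is strictly decreasing for $\alpha\ge1/2$. In particular,*

$$g_{1/2}(\rho)=\frac3{S(\rho)},\qquad g_1(\rho)=\frac{12}{2\sqrt{3S(\rho)}+3(1+\rho)} .$$

*Proof.* We first bound the gain from above. By Lemma 2, $\mathbb E[N]\sim(C/d_H)^{1/\alpha}$ on every instance. Lemma 4 with $\theta'=\phi=\phi(s)$ therefore gives

$$b(\theta(s))\le(c(r)+o(1))\,r^{-1/\alpha}s^2\quad\text{for each }r\in\mathcal I.$$

Letting $s\to0$ and $\ell\to R$ gives the upper bound for $\alpha\ge1/2$.

For $\alpha<1/2$, use $\theta'=\phi=\tilde\theta(\lambda s)$ instead, with $\lambda\ge1$ and $\lambda s$ small. By (6), $b(\theta(s))\le A\lambda^{2-1/\alpha}s^2$. Letting $\lambda\to\infty$ shows that the gain is zero.

For the lower bound, let $\alpha\ge1/2$ and put

$$\nu=\min_{r\in\mathcal I}c(r)r^{-1/\alpha},\qquad h(r,w)=\frac{(1-w)r+w-\rho}{\sqrt{S(w)}} .$$

We claim that every $r>0$ admits a $w\in[0,1]$ with $h(r,w)\ge\sqrt{\nu r^{1/\alpha}}$.

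- For $r\in\mathcal I$, take $w=\delta_3/\delta_1\in[0,1]$. The entries of $\delta$ sum to zero, so $(\delta_1,\delta_2,\delta_3)$ is a positive multiple of $(-1,1+w,-w)$. The inner product of these two vectors is the numerator of $h$. It also equals $\|\delta\|_2\sqrt{2S(w)}$. Hence $h(r,w)=\sqrt{c(r)}$.
- To the left of $\mathcal I$, take $w=1$, as at the left endpoint. Then $h$ keeps its endpoint value, while $r^{1/\alpha}$ is smaller.
- To the right of $\mathcal I$, take $w=0$, as at the right endpoint. Then $h^2r^{-1/\alpha}=(r-\rho)^2r^{-1/\alpha}$, which is nondecreasing because $1/\alpha\le2$.

This proves the claim. At time $n$, the threshold is $rd_H$ with $r=(n_*/n)^\alpha$. Use (2) with the corresponding $w$ and with $\tau=(1-w)rd_H$. This gives

$$\mathbb P[N=n,E_n]\le\Psi\big(\sqrt{\nu n_*}\,d_H/R\big).$$

By Lemma 2, $b\ge\nu d_H^2/R^2$, as required.

Strict monotonicity follows from $\mathcal I\subset(0,1)$. The minimizer is $r_*$ for $\alpha=1/2$, by (7), and is $\sqrt{S(\rho)/3}\in\mathcal I$ for $\alpha=1$. Substitution gives the two closed forms. ∎

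### B. Stopping on the merge gap

Define SLINK-GAP to stop at the first $n$ with

$$\Gamma_n-\Lambda_n\ge C/n$$

and to return the SLINK output. SLINK already computes $\Lambda_n$, so the rule needs no further distance computations. It is an analogue of Wald's test, and the factor 4 below is the classical sequential gain for testing a Gaussian mean [12], [13]. Its role here is to show that the limit in Theorem 2 comes from the statistic $\Gamma_n$.

**Theorem 4.** *SLINK-GAP has exponent at least $4\Delta^2/(3R^2)$ on every instance, so its gain is at least 4. If $K\ge3$ or $M=3$, every consistent algorithm has $g(\rho)\le4$ for all $\rho\in[0,1)$.*

*Proof.* Use (2) with $w=1$ and $\tau=C/n$. Here $n_*=C/\Delta$, and

$$\sqrt n\,(C/n+\Delta)\ge2\sqrt{C\Delta}=2\Delta\sqrt{n_*}.$$

Lemma 2 gives the first claim.

For the second, let $v=(-\rho,0,1)$ and $v'=v+\frac{1-\rho}3(-1,2,-1)$. The instances $[sv]$ and $[sv']$ have different clusters. Both have $d_H=\ell|s|$ and ratio $\rho$. By (4), the divergence in either direction is $(\frac43(1-\rho)^2+o(1))s^2$.

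Apply Lemma 4 in both directions with $\theta'=\phi$, and multiply as in Section IV-D. At least one of the two exponents is then at most $(\frac43(1-\rho)^2+o(1))s^2$. Let $s\to0$ and $\ell\to R$. ∎

For $0<\rho<1$, the gain of SLINK-GAP thus exceeds that of every consistent $\Gamma$-based algorithm by a factor of at least $\frac43(1+\rho+\rho^2)$.

### C. Instances on which SLINK-SEQ loses

A worst-case gain above 1 does not imply an improvement on each instance.

**Theorem 5.** *Let $M=3$, $K=2$, $0\le\rho<1$ and $0<\epsilon\le1/10$. On the Bernoulli instance $\theta=\epsilon(1,\,1+\rho,\,2+\rho)$,*

$$\frac{b_{\text{SLINK-SEQ}}}{b_{\text{FSS SLINK}}}\le\frac{100\,\epsilon\ln(2/\epsilon)}{(1-\rho)^2},$$

*which tends to zero with $\epsilon$.*

*Proof.* The true clusters are $\{1,2\}$ and $\{3\}$, and $d_H=\ell\epsilon$. The column $(1,0,0)$ has probability at least $\epsilon/2$. If the first $\lceil C^2/\ell^2\rceil$ columns all take this value, SLINK-SEQ stops with the wrong output. Since $\mathbb E[N]\sim C^2/(\ell\epsilon)^2$, its exponent is at most $\epsilon^2\ln(2/\epsilon)$.

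Put $t=(1-\rho)\epsilon/4$. If all three sample means have error less than $t$, every estimated distance has error less than $\Delta/2$, and FSS SLINK is correct. By Bernstein's inequality,

$$\mathbb P[E_n]\le6\exp\Big(-\frac{nt^2}{6\epsilon+2t/3}\Big)\le6e^{-n(1-\rho)^2\epsilon/100}.$$

Dividing the two exponent bounds proves the claim. ∎

## VI. Numerical Comparison

Table I evaluates the bounds on the three Gaussian examples of [1]. It uses the MMD values reported there, with $\mathbb G=1$ and $R^2=2$. We ran no new simulations. The simulated slope is computed from the first and last plotted points of each SLINK-SEQ curve in [1], so it is a finite-sample quantity.

**Table I. Exponents for the Gaussian examples of [1]**

| | Example 1 | Example 2 | Example 3 |
|---|---|---|---|
| $\rho$ | 0.559 | 0.375 | 0 |
| SLINK-SEQ, guarantee of [1] (at most) | $4.9\times10^{-5}$ | $2.6\times10^{-4}$ | $1.1\times10^{-2}$ |
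| SLINK-SEQ, Theorem 1 | $6.4\times10^{-4}$ | $3.6\times10^{-3}$ | $8.5\times10^{-2}$ |
| SLINK-SEQ, simulated slope in [1] | $1.3\times10^{-3}$ | $9.1\times10^{-3}$ | $1.5\times10^{-1}$ |
| SLINK-GAP, Theorem 4 | $1.6\times10^{-3}$ | $7.2\times10^{-3}$ | $1.1\times10^{-1}$ |

On these examples, the distribution-free bound of Theorem 1 is within a factor of 2.6 of the simulated slope.

## VII. Conclusions

We found the worst-case gain of SLINK-SEQ to be exactly $3/(1+\rho+\rho^2)$. For $0<\rho<1$, no processing of the minimum inter-cluster distance can increase it, and among power thresholds only $C/\sqrt n$ attains it. A larger gain requires another statistic, and the height of the last merger is enough to reach 4.

These results concern worst-case exponents with $M$ fixed and $K$ known. Two boundary cases remain open. At $\rho=0$ we determine the gain of every power threshold, but not the best gain of an arbitrary $\Gamma$-based rule, because Lemma 3 needs a unique closest inter-cluster pair. For $K=2$ and $M\ge4$, gain 4 is achievable, but we have not shown that it is optimal among all algorithms.

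## Appendix: Concentration of the Distance Estimates

We use McDiarmid's inequality [15]. If $V$ is a function of independent variables, and changing the $l$-th variable changes $V$ by at most $c_l$, then for $y\ge0$,

$$\mathbb P[V-\mathbb EV\ge y]\le\exp\Big(-2y^2\Big/\sum_lc_l^2\Big).$$

**Lemma 5.** *Let $\hat p_i$ be the empirical distribution of $n$ samples of sequence $i$.*

*(a) We have $\mathbb E\|\hat p_i-p_i\|\le R/\sqrt n$. Moreover, for $y\ge0$,*

$$\mathbb P\big[\|\hat p_i-p_i\|\ge R/\sqrt n+y\big]\le e^{-2ny^2/R^2}.$$

*(b) For distinct pairs $e,f$ and $w\in[0,1]$, put $V=\hat d(e)-w\hat d(f)-(d(e)-wd(f))$. Then, for every real $x$,*

$$\mathbb P[V\ge x]\le\exp\left(-\Big(\frac{x\sqrt n}{R\sqrt{S(w)}}-4\Big)_+^2\right).$$

*Proof.* (a) For MMD with feature map $\varphi$, and independent $X,X'\sim p_i$,

$$\mathbb E\|\hat p_i-p_i\|^2=\frac{\mathbb E\|\varphi(X)-\varphi(X')\|^2}{2n}\le\frac{R^2}{2n}.$$

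For KSD, Massart's inequality [16] states that $\mathbb P[\|\hat p_i-p_i\|>y]\le2e^{-2ny^2}$. Integrating gives $\mathbb E\|\hat p_i-p_i\|^2\le1/n$. In both cases the bound on the mean follows from Jensen's inequality. Changing one sample moves $\hat p_i$ by at most $R/n$, so McDiarmid's inequality gives the tail bound.

(b) By (a) and the triangle inequality,

$$\mathbb EV\le2(1+w)R/\sqrt n\le4R/\sqrt n .$$

Suppose first that $e$ and $f$ share a sequence. Changing one sample of the three sequences involved changes $V$ by at most $R/n$, $(1+w)R/n$ and $wR/n$, respectively. Then $\sum_lc_l^2=2S(w)R^2/n$. If the pairs are disjoint, the sum is $2(1+w^2)R^2/n$, which is no larger. Hence

$$\mathbb P[V\ge x]\le\exp\left(-\frac{n\,(x-4R/\sqrt n)_+^2}{R^2S(w)}\right).$$

The claim follows because $S(w)\ge1$. ∎
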